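\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\|#1\|}
\providecommand{\diag}{\mathop{\mathrm{diag}}}
\providecommand{\rank}{\mathop{\mathrm{rank}}}
\providecommand{\range}{\mathop{\mathrm{range}}}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{MINRES-QLP: a direct proof of the minimum-length property
       in exact arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Choi, Paige, and Saunders showed that MINRES-QLP, run in exact
  arithmetic and without preconditioning until the Lanczos process ends,
  returns the minimum-length least-squares solution of a symmetric
  system $Ax \approx b$.  Their proof, and a simplified one by Choi and
  Saunders, first solve a problem on the Krylov subspace and then pass
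  to the whole space through the normal equations and a range condition.

  We give a proof with no second stage.  In the basis built by the
  algorithm, Pythagoras' theorem expresses $\norm{Ax-b}^2$ and
  $\norm{x}^2$, for every $x$, as sums of three squares, and the
  solution can be read off.  One argument covers compatible and
  incompatible systems.  It needs no normal equations, pseudoinverses,
  or eigenvalues.
\end{abstract}

\begin{keywords}
  MINRES, MINRES-QLP, Lanczos process, singular least-squares problem,
  minimum-length solution
\end{keywords}

\begin{AMS}
  15A06, 65F10, 65F20, 65F25
\end{AMS}

\section{Introduction}  \label{sec:intro}

Let $A \in \mathbb{R}^{n \times n}$ be symmetric and let
$b \in \mathbb{R}^n$ be nonzero.  A least-squares (LS) solution of
$Ax \approx b$ is a minimizer of $\norm{Ax-b}$.  There are many when
$A$ is singular, and the \emph{minimum-length} solution $x^\dagger$ is
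defined by the problem
\begin{equation}  \label{eq:problem}
  \min \norm{x} \quad \text{s.t.} \quad
  x \in \arg\min_{x \in \mathbb{R}^n} \norm{Ax-b}.
\end{equation}
We assume nothing about the rank or definiteness of $A$, and $Ax=b$ may
be incompatible.

MINRES \cite{PS75} ends at an LS solution, which can be longer than
$x^\dagger$.  MINRES-QLP \cite{C06,CPS11} corrects this by means of a
QLP decomposition \cite{S99} of the Lanczos tridiagonal matrix.  The
main theorem of Choi, Paige, and Saunders \cite[Theorem~5.1]{CPS11},
which originates in \cite[Theorem~3.1]{C06}, states that its last
iterate is $x^\dagger$.  Here, as there, arithmetic is exact, the
starting point is zero, no preconditioner or truncation is applied, and
the iteration continues until the Lanczos process ends.

The proof in \cite{CPS11} treats compatible and incompatible systems
separately, as does its complex symmetric version
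\cite[Theorem~4.1]{C13}.  The simplest earlier proof known to us is by
Choi and Saunders \cite[section~2.5]{CS14}.  They start from the fact
that the algorithm finds the minimum-length solution of a tridiagonal
subproblem.  They convert this into a normal equation and a range
condition, carry each over to $A$, and convert back.  Other authors
reach $x^\dagger$ by a different computation, correcting the last MINRES
or GMRES iterate \cite{LMR23,DFW24}; they too verify a normal equation
and a range condition.

Here we solve \eqref{eq:problem} from its definition.  The elementary
argument that solves the subproblem already solves the whole problem if
one more square is included in each norm, so the conversions are
unnecessary.  Both ingredients are classical.  Reading a minimum-length
solution from a two-sided orthogonal factorization goes back to Hanson
and Lawson \cite{HL69}; see also \cite{GV}.  Splitting off orthogonally
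a part of $A$ that does not interact with $b$ is the idea behind the
core problems of Paige and Strako\v{s} \cite{PS06}.  Our contribution is
the simpler proof obtained by applying the two ideas in one step.  No
result from the papers cited is assumed.

\subsection{Notation}

We write $\norm{\cdot}$ for the 2-norm and $e_k$ for column $k$ of an
identity matrix.  Symbols follow \cite{CPS11}.  Only the last iteration
$\ell$ matters, so we drop that subscript from $V$, $T$, $Q$, $R$, $P$,
$L$, $W$, and $t$.  A block of a partitioned matrix or vector may be
empty, and an empty vector has norm zero.

\subsection{Overview}

Sections \ref{sec:Lanczos}--\ref{sec:subproblem} define the algorithm
and check that its last iterate exists.  The theorem is proved in
section~\ref{sec:term}.  Section~\ref{sec:consequences} draws some
consequences, and section~\ref{sec:compare} compares the proof with
earlier ones.

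\section{The Lanczos process}  \label{sec:Lanczos}

Starting from $v_0 = 0$ and $\beta_1 v_1 = b$, the Lanczos process
\cite{L50} forms unit vectors $v_k$ by
\[
  \alpha_k = v_k^T A v_k, \qquad
  \beta_{k+1} v_{k+1} = A v_k - \alpha_k v_k - \beta_k v_{k-1},
\]
with $\beta_k > 0$, until the right-hand side of the recurrence vanishes
at some step $k=\ell$.  If $v_1,\dots,v_k$ are orthonormal, then
$v_j^T A v_k = (Av_j)^T v_k$ equals $\beta_k$ for $j=k-1$ and zero for
$j<k-1$, so the recurrence is a Gram--Schmidt step.  Hence all the $v_k$
are orthonormal, $\ell \le n$, and $V \equiv \bmat{v_1 & \cdots & v_\ell}$
satisfies
\begin{equation}  \label{eq:Lanczos}
  AV = VT, \qquad b = V \beta_1 e_1, \qquad V^T V = I,
\end{equation}
where $T$ is symmetric tridiagonal with diagonal
$\alpha_1,\dots,\alpha_\ell$ and subdiagonal $\beta_2,\dots,\beta_\ell$.

\section{MINRES}  \label{sec:MINRES}

MINRES makes $T$ upper triangular.  For $k=1,\dots,\ell-1$, a reflector
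on rows $k$ and $k+1$ combines the current diagonal element $\gamma_k$
with the still untouched $\beta_{k+1}$ below it:
\[
  \bmat{c_k & s_k \\ s_k & -c_k} \bmat{\gamma_k \\ \beta_{k+1}}
  = \bmat{R_{kk} \\ 0}, \qquad
  R_{kk} = \sqrt{\gamma_k^2 + \beta_{k+1}^2}.
\]
The product $Q$ of these reflectors is orthogonal, and
\begin{equation}  \label{eq:QR}
  Q \bmat{T & \beta_1 e_1} = \bmat{R & t}, \qquad
  R \text{ upper triangular}, \qquad R_{kk} > 0 \text{ for } k<\ell.
\end{equation}

\section{MINRES-QLP}  \label{sec:QLP}

MINRES-QLP also applies reflectors to the columns of $R$, to clear its
two superdiagonals, and applies the same reflectors to the columns of
$V$.  With $P$ denoting their product,
\begin{equation}  \label{eq:QLP}
  L \equiv RP \text{ is lower triangular}, \qquad W \equiv VP,
  \qquad P^T P = I.
\end{equation}
We need nothing else about $P$.  The columns of $W$ are an orthonormal
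basis of $\range(V)$.

\subsection{The QLP factorization of $T$}  \label{sec:factor}

By \eqref{eq:QR}, either $R$ is nonsingular, or its last row is zero and
the other rows are independent.  Let $m \in \{\ell-1,\ell\}$ be its
rank.  In $L=RP$, too, the first $m$ rows are independent and any
remaining row is zero.  Since $L$ is lower triangular,
\begin{equation}  \label{eq:block}
  L = \bmat{\hat L & 0 \\ 0 & 0}, \qquad
  \hat L \in \mathbb{R}^{m \times m} \text{ nonsingular}.
\end{equation}
For any $u \in \mathbb{R}^\ell$, we write $\hat u$ for its first $m$
elements and $\check u$ for the remaining one, if there is one.

\subsection{Solving the subproblem}  \label{sec:subproblem}

The algorithm applies forward substitution to $Lu_\ell = t$, taking the
last element of $u_\ell$ to be zero if $L_{\ell\ell}=0$, and returns
$Wu_\ell$ \cite[section~5.3]{CPS11}.  By \eqref{eq:block} it never
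divides by zero, and
\begin{equation}  \label{eq:xl}
  x_\ell = W u_\ell = W \bmat{\hat L^{-1} \hat t \\ 0}.
\end{equation}
The short recurrences in \cite{CPS11} are a way to evaluate
\eqref{eq:xl} without storing all of $W$.

\subsection{Termination}  \label{sec:term}

We can now prove \cite[Theorem~5.1]{CPS11}.

\begin{theorem}  \label{thm:main}
  Let $A$ be real symmetric and $b \ne 0$.  In exact arithmetic, the
  last iterate \eqref{eq:xl} of unpreconditioned MINRES-QLP is the
  unique solution of \eqref{eq:problem}; that is, $x_\ell = x^\dagger$.
\end{theorem}

\begin{proof}
  Write any $x \in \mathbb{R}^n$ as $x = Wu + z$ with $V^T z = 0$.  By
  \eqref{eq:Lanczos}, \eqref{eq:QR}, and \eqref{eq:QLP},
  \[
    Ax - b = VQ^T (Lu - t) + Az.
  \]
  The two terms are orthogonal, because the symmetry of $A$ gives
  $V^T A z = (AV)^T z = T^T V^T z = 0$.  By Pythagoras' theorem and
  \eqref{eq:block},
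  \begin{align}
    \norm{Ax-b}^2 &= \norm{\hat L \hat u - \hat t}^2
                     + \norm{\check t}^2 + \norm{Az}^2,  \label{eq:res}
  \\ \norm{x}^2   &= \norm{\hat u}^2 + \norm{\check u}^2
                     + \norm{z}^2.                        \label{eq:len}
  \end{align}
  The first sum is least exactly when $\hat u = \hat L^{-1} \hat t$ and
  $Az=0$.  Among such points, the second is least exactly when
  $\check u = 0$ and $z=0$, that is, when $x = x_\ell$.
\end{proof}

\begin{remark}  \label{rem:Hermitian}
  For Hermitian $A$ and complex $b$, the same proof applies with
  conjugate transposes and $x \in \mathbb{C}^n$.  The matrix $T$ is
  still real, so its factorization is unchanged.
\end{remark}

\begin{remark}
  The algorithm may begin with the MINRES basis $D_k = V_k R_k^{-1}$ and
  switch to $D_k L_k$ at an iteration $k<\ell$
  \cite[section~5.5]{CPS11}.  Since $D_k L_k = V_k P_k = W_k$, the last
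  iterate is again \eqref{eq:xl}.
\end{remark}

\subsection{Compatible and incompatible systems}  \label{sec:consequences}

Three facts that precede the main theorem in
\cite[Appendix~A, Theorems 3.1 and 3.2]{CPS11} now follow from
\eqref{eq:res}.  The last MINRES point is $x^M = Vy$, where $y$
satisfies the first $m$ equations of $Ry=t$ and $\check y = 0$.

\begin{corollary}  \label{cor:MINRES}
  Under the assumptions of Theorem~\ref{thm:main}, $T$ is nonsingular if
  and only if $b \in \range(A)$.  The point $x^M$ is an LS solution, and
  $x^M = x^\dagger$ if $b \in \range(A)$.
\end{corollary}

\begin{proof}
  By \eqref{eq:res}, $\min \norm{Ax-b} = \norm{\check t}$.  The last
  element of $t$ is $\beta_1 s_1 \cdots s_{\ell-1}$, which is positive
  because $s_k = \beta_{k+1}/R_{kk}$.  Thus $b \in \range(A)$ if and
  only if $\check t$ is empty, that is, $\rank(T) = m = \ell$.  Next,
  $x^M$ has coordinates $u = P^T y$ and $z=0$, and $Lu = Ry$ gives
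  $\hat L \hat u = \hat t$.  Hence $x^M$ minimizes \eqref{eq:res}, and
  it equals $x_\ell$ when $m=\ell$.
\end{proof}

\begin{example}
  Take $A = \diag(1,1,0)$ and $b = [1\ \,1\ \,1]^T$, as in
  \cite[Example~3.1]{CPS11}.  Then $\ell=2$, $m=1$, and
  \[
    R = \frac{1}{\sqrt3} \bmat{\sqrt2 & 1 \\ 0 & 0}, \quad
    L = \bmat{1 & 0 \\ 0 & 0}, \quad
    t = \bmat{\sqrt2 \\ 1}, \quad
    W = \bmat{\dfrac{e_1+e_2}{\sqrt2} & e_3}.
  \]
  With $z = \zeta (e_1-e_2)/\sqrt2$, the sums \eqref{eq:res} and
  \eqref{eq:len} are $(\hat u - \sqrt2)^2 + 1 + \zeta^2$ and
  $\hat u^2 + \check u^2 + \zeta^2$.  Both methods have
  $\hat u = \sqrt2$ and $\zeta=0$.  MINRES has $\check u = 1$, giving
  $x^M = b$, and MINRES-QLP has $\check u = 0$, giving
  $x^\dagger = [1\ \,1\ \,0]^T$.
\end{example}

In the singular case, $\hat L$ is written $L_{\ell-1}$ in
\cite{CPS11,CS14}.  We use a new symbol because it can differ from the
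factor of iteration $\ell-1$.  In the example that factor is
$\sqrt{2/3}$, while $\hat L = 1$.

\subsection{Comparison of proofs}  \label{sec:compare}

Table~\ref{tab:compare} lists what each proof uses.  All three rest on
\eqref{eq:block} and on a minimization in the coordinates $u$.  In
\cite{CPS11}, and in \cite[section~2.3]{CS14} where the outcome is
stated without details, that minimization shows that $y_\ell = Pu_\ell$
is the minimum-length solution of $Ty \approx \beta_1 e_1$.  This step is
\eqref{eq:res}--\eqref{eq:len} with $z$ left out.

\begin{table}[ht]
\caption{Ingredients in three proofs that $x_\ell = x^\dagger$.}
\label{tab:compare}
\centering\small
\begin{tabular}{|l|c|c|c|}
  \hline
  Ingredient & \cite{CPS11} & \cite{CS14} & Here
\\ \hline
  Block form of $L$                              & yes   & yes   & yes
\\ Minimization in the coordinates $u$           & yes   & yes   & yes
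\\ $V^T z = 0$ implies $V^T A z = 0$             & no    & no    & yes
\\ \hline
  Separate proof for compatible systems          & yes   & no    & no
\\ $T$ nonsingular iff $b \in \range(A)$         & yes   & yes   & no
\\ Normal equations                              & yes   & yes   & no
\\ Range condition for minimum length            & twice & twice & no
\\ \hline
\end{tabular}
\end{table}

The proof of \cite[Theorem~2.3]{CS14} begins after that step.  It relies
on the theorem that, for symmetric $B$, a vector $y$ is the
minimum-length solution of $By \approx f$ if and only if $B^2 y = Bf$
and $y \in \range(B)$.  It uses necessity for $B=T$, makes one
calculation to transfer each condition, and uses sufficiency for $B=A$.
Retaining $z$ replaces that theorem and both calculations by the
identity $V^T A z = 0$.  It also yields the existence and uniqueness of
$x^\dagger$, which the earlier proofs take as known.

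A separate saving comes from section~\ref{sec:factor}.  The earlier
proofs reach \eqref{eq:block} after relating the rank of $T$ to the
compatibility of $Ax=b$.  The algorithm tests only whether
$L_{\ell\ell}=0$, and the shape of $R$ is enough to justify that test.

\section{Conclusion}

In exact arithmetic and without preconditioning, MINRES-QLP ends with
coordinates in which \eqref{eq:problem} can be solved by inspection.  The
coordinates $\hat u$ are common to all LS solutions, and the algorithm
computes them.  Any other component adds length, and the algorithm leaves
it at zero.  Like the earlier proofs, this one depends on the
orthogonality of the Lanczos vectors and on exact termination, so it
does not address rounding errors or early stopping.

\end{document}
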